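# Exact penalization and optimal complexity for bilevel optimization after a Tikhonov perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel programs whose data are arbitrary functions on arbitrary sets, with a bounded upper level objective. Solving the lower level up to a tolerance $\delta$ can cause an error in the optimal value that does not vanish with $\delta$. We prove that this difficulty disappears once almost any affine function of the upper level objective is added to the lower level objective and constraints. The error is then $O(\sqrt\delta)$. If the lower level minima are attained, the square root of the lower level residual is an exact penalty, and the optimistic and pessimistic values coincide. No convexity, smoothness, constraint qualification, semialgebraic structure or bound on the dimension is needed, and the constant obeys a sharp universal tail bound. For Lipschitz data in $d\ge2$ variables, we also show that the smoothed oracle complexity of the global problem has the exact order $\varepsilon^{1-2d}$.

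## 1. Introduction

This paper is concerned with the bilevel optimization problem
$$\min_{x,y}\ h(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x),\tag{1.1}$$
where $S(x)$ is the solution set of the follower's problem
$$\min_{z\in Y(x)}\ \varphi(x,z)\quad\text{s.t.}\quad g(x,z)\le0.\tag{1.2}$$
Here $X$ and $Y(x)$ are nonempty sets, and $h,\varphi,g$ are real functions on $\Gamma:=\{(x,y):x\in X,\ y\in Y(x)\}$. Constraints that are enforced exactly are placed in $Y(x)$. Those enforced only up to a tolerance are merged into $g$ by taking their maximum. When $X$ is a single point, we recover the *simple bilevel optimization problem*.

A standard way to treat (1.1)–(1.2) is to penalize the gap $\varphi(x,y)-\varphi^*(x)$, where $\varphi^*$ is the optimal value of (1.2). Local exactness of this penalty is the *partial calmness* of Ye and Zhu [24], which is known to be restrictive [9, 16]. Fractional powers of a gap function are exact under strong monotonicity [25] and, with an unspecified exponent, for subanalytic data [13]. Error estimates for penalty methods with a nonconvex follower assume a Polyak–Łojasiewicz inequality or an error bound [11, 21]. Ke, Yao, Ye and Zhang [10] proved that partial calmness of a combined reformulation is generic for smooth problems with one leader variable. Other recent approaches use a parametric Morse condition [3] or a lifted formulation with a calmness assumption [19].

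Without such hypotheses, the picture is negative. Smooth bilevel constraints can describe any closed set [2]. Global methods return approximately optimal followers [17], yet a tiny violation of the follower's constraints can produce a very large error [1].

Our starting point is an observation of Shehu, Vuong and Zemkoho [20, Section 2.1]. They pointed out that partial calmness resembles the *finite perturbation property* of the Tikhonov regularization $\varphi+\lambda h$, due to Mangasarian and Meyer [15], and they gave a quadratic example in which partial calmness fails. We show that the resemblance comes from an inequality valid for general bilevel programs, and we use it to obtain three results.

1. For almost every $\lambda\ge0$, the program with follower's objective $\varphi+\lambda h$ has an exact square root penalty. We find the best possible bound on the distribution of the penalty parameter (Theorem 3.3).
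2. If the constraint is also replaced by $g+\lambda h\le b$, then for almost every $(\lambda,b)$, errors of size $\delta$ in the follower's feasibility, optimality or data change the optimal value by $O(\sqrt\delta)$. The underlying estimate assumes only that $h$ is bounded (Theorem 3.7).
3. For Lipschitz data, we give an algorithm that encloses the exact optimal value of the perturbed program, together with a matching lower bound for all randomized algorithms (Theorem 4.4). This is a smoothed analysis in the sense of [22].

Several ingredients have antecedents. Mixing the two objectives goes back to Molodtsov; see [12], and also [5]. In mechanism and contract design, a share $\sqrt\delta$ of the principal's profit is used to repair approximate incentive constraints [6, 14]; there the principal can pay that share within the model. Deriving estimates for almost every parameter from monotonicity is the idea behind Clarke's calmness theorem [4] and Struwe's monotonicity trick [23]. In Theorem 3.7, however, the direction of monotonicity varies with the level of $h$, and a covering argument in the space of lines is needed.

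Section 2 introduces approximate solutions and two tools. Section 3 contains the penalization and stability theorems, and Section 4 the algorithm. Examples showing sharpness are given in Section 5, and Section 6 closes the paper.

## 2. General context and mathematical tools

### 2.1. Bilevel optimization with tolerances

In this subsection $0\le h\le1$. Infima and suprema of $h$ are taken in $[0,1]$, so that $\inf\emptyset=1$ and $\sup\emptyset=0$.

**Definition 2.1.** A *tolerance* is a function $\delta:\Gamma\to[0,\infty)$. Let $X^\delta$ be the set of $x\in X$ such that $(g+\delta)(x,z)\le0$ for some $z\in Y(x)$. Let $S^\delta(x)$ be the set of $y\in Y(x)$ such that $(g-\delta)(x,y)\le0$ and
$$(\varphi-\delta)(x,y)\le(\varphi+\delta)(x,z)\quad\text{for all }z\in Y(x)\text{ with }(g+\delta)(x,z)\le0.$$
Put
$$v_\delta^-:=\inf_{x\in X}\ \inf_{y\in S^\delta(x)}h(x,y),\qquad v_\delta^+:=\inf_{x\in X^\delta}\ \sup_{y\in S^\delta(x)}h(x,y).$$

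Thus $v_\delta^-$ is the value when every error favors the leader, and $v_\delta^+$ is the value the leader can guarantee against all errors. Note that $S^0=S$.

We call $(\varphi,g)$ *solvable* if (1.2) has a solution whenever it is feasible. In that case $v_0^-\le v_0^+$ are the optimistic and pessimistic values of the bilevel program.

**Lemma 2.2.** *Let $\gamma,\delta$ be tolerances, and suppose that $|\tilde\varphi-\varphi|\le\delta$ and $|\tilde g-g|\le\delta$. Then the objects built from $(\tilde\varphi,\tilde g)$ satisfy*
$$\tilde S^\gamma(x)\subseteq S^{\gamma+\delta}(x),\qquad X^{\gamma+\delta}\subseteq\tilde X^\gamma,\qquad v^-_{\gamma+\delta}\le\tilde v^-_\gamma,\qquad \tilde v^+_\gamma\le v^+_{\gamma+\delta}.$$

*Proof.* The inclusions follow from $g-\gamma-\delta\le\tilde g-\gamma$ and $\tilde g+\gamma\le g+\gamma+\delta$, together with the same inequalities for $\varphi$. They imply the inequalities between the values. ∎

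### 2.2. Basic mathematical tools

We write $|E|$ for the Lebesgue outer measure of $E$. The first tool is the classical consequence of the rising sun lemma.

**Lemma 2.3** (F. Riesz; see [18, Chapter I]). *Let $v:[0,\infty)\to\mathbb R$ be nonincreasing and bounded below, and put*
$$D(\lambda):=\sup_{t>0}\frac{v(\lambda)-v(\lambda+t)}{t}.$$
*Then $|\{D>r\}|\le(v(0)-\inf v)/r$ for every $r>0$.*

The second is the selection step of Vitali's covering lemma.

**Lemma 2.4.** *Let $\{L_i\}_{i\in I}$ be measurable subsets of $\mathbb R^2$ of positive area, and let $\Delta_i\in(0,1]$. There is a countable $J\subseteq I$ such that the sets $L_j$, $j\in J$, are pairwise disjoint and every $L_i$ meets some $L_j$, $j\in J$, with $\Delta_i\le2\Delta_j$.*

*Proof.* For $k=1,2,\dots$ in turn, choose a maximal family of sets with $\Delta_i\in(2^{-k},2^{1-k}]$ that are disjoint from each other and from all sets chosen earlier. Maximality gives the intersection property. A disjoint family of measurable sets of positive area is countable. ∎

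## 3. Exact penalization and stability analysis

### 3.1. Constraints enforced exactly

We first place all of the follower's constraints in $Y(x)$ and omit $g$. For $\lambda\ge0$, put $\varphi_\lambda:=\varphi+\lambda h$. Let $\varphi_\lambda^*(x)$ and $S_\lambda(x)$ be the minimum and the set of minimizers of $\varphi_\lambda(x,\cdot)$ on $Y(x)$. Define
$$G_\lambda(x,y):=\varphi_\lambda(x,y)-\varphi^*_\lambda(x),\qquad v(\lambda):=\inf\{h(x,y):x\in X,\ y\in S_\lambda(x)\}.$$

**Assumption 3.1.** The function $h$ is bounded below, and $S_\lambda(x)\neq\emptyset$ for all $x\in X$ and $\lambda\ge0$.

The next lemma links the Tikhonov perturbation to the value function penalty.

**Lemma 3.2.** *Under Assumption 3.1, $v$ is nonincreasing, and for all $(x,y)\in\Gamma$, $\lambda\ge0$ and $t>0$,*
$$h(x,y)+\frac1t\,G_\lambda(x,y)\ \ge\ \frac1t\int_\lambda^{\lambda+t}v(s)\,ds.\tag{3.1}$$

*Proof.* Let $r<s$, $y_r\in S_r(x)$ and $y_s\in S_s(x)$. Testing each problem with the solution of the other gives
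$$(s-r)h(x,y_s)\le\varphi^*_s(x)-\varphi_r^*(x)\le(s-r)h(x,y_r).$$
Hence $v(s)\le v(r)$ and $\varphi_s^*(x)-\varphi_r^*(x)\ge(s-r)v(s)$. Summing the last inequality over partitions of $[\lambda,\lambda+t]$ with mesh tending to zero, we obtain
$$\varphi^*_{\lambda+t}(x)-\varphi^*_\lambda(x)\ge\int_\lambda^{\lambda+t}v(s)\,ds.$$
The left side is at most $\varphi_{\lambda+t}(x,y)-\varphi_\lambda^*(x)=G_\lambda(x,y)+t\,h(x,y)$. ∎

Let $\kappa(\lambda)\in[0,\infty]$ be the infimum of all $K\ge0$ such that
$$h(x,y)+K\sqrt{G_\lambda(x,y)}\ge v(\lambda)\quad\text{for all }(x,y)\in\Gamma.$$
For $K>\kappa(\lambda)$, the function $h+K\sqrt{G_\lambda}$ has the same infimum and the same minimizers on $\Gamma$ as the bilevel program.

**Theorem 3.3.** *Under Assumption 3.1, $\kappa(\lambda)<\infty$ for almost every $\lambda\ge0$. More precisely,*
$$\big|\{\lambda\ge0:\kappa(\lambda)>K\}\big|\le\frac{2\,(v(0)-\inf_\Gamma h)}{K^2}\quad\text{for all }K>0.\tag{3.2}$$

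*Proof.* Let $D$ be as in Lemma 2.3, and suppose that $D(\lambda)<\infty$. Inserting $v(s)\ge v(\lambda)-D(\lambda)(s-\lambda)$ into (3.1) gives
$$v(\lambda)-h\le\frac{G_\lambda}{t}+\frac{D(\lambda)\,t}{2}\quad\text{on }\Gamma,\text{ for all }t>0.\tag{3.3}$$
Taking the infimum over $t$ yields $v(\lambda)-h\le\sqrt{2D(\lambda)G_\lambda}$. Thus $\kappa^2\le2D$, and Lemma 2.3 proves (3.2). ∎

**Remark 3.4.** Inequality (3.1) explains the similarity noted in [20]. If $v$ is constant on $[\lambda,\lambda+t)$, which is the finite perturbation property for values, then $h+G_\lambda/t\ge v(\lambda)$. This is partial calmness, in global form.

For simple bilevel problems the converse also holds, as is known in the convex case [7]. Indeed, if $0<s<t$ and $y\in S_{\lambda+s}$, partial calmness and comparison with $S_\lambda$ give
$$t\,(v(\lambda)-h(y))\le G_\lambda(y)\le s\,(v(\lambda)-h(y)).$$
This forces $G_\lambda(y)=0$ and $h(y)=v(\lambda)$.

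A monotone function need not be constant anywhere, but it has a finite slope almost everywhere, and a finite slope suffices for the square root penalty. By (3.3), it also gives the usual penalty $h+\mu G_\lambda$ an error of at most $D(\lambda)/(2\mu)$, with no lower level error bound.

Countably many perturbations take care of all local solutions at once.

**Corollary 3.5.** *Let $\Gamma=X\times Y$ be a product of compact metric spaces, and let $\varphi$ and $h$ be continuous with $0\le h\le1$. There are continuous functions $h_j:\Gamma\to[0,2]$, independent of $\varphi$, with the following property. Let the $\lambda_j$ be independent and uniform on $[0,\ell_j]$, where $\ell_j>0$ and $\sum_j\ell_j<\infty$, and put $\psi:=\varphi+\sum_j\lambda_jh_j$. Then, almost surely, every local solution of the bilevel program with objectives $h$ and $\psi$ is a local minimizer of $h+K\sqrt{\psi-\psi^*}$ for some $K$.*

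*Proof.* Enumerate the open balls $B_j$ with rational radii and centers in a countable dense set. Choose a continuous $\chi_j:\Gamma\to[0,1]$ that vanishes on $B_j$ and equals $1$ outside the doubled ball, and put $h_j:=h+\chi_j$.

The number $\min_\Gamma(h_j+K\sqrt{\psi-\psi^*})$ depends continuously on $(\lambda_i)_i$. By compactness, it increases as $K\to\infty$ to the bilevel value for the upper objective $h_j$. The event that this limit is reached at a finite $K$ is therefore Borel. It has probability one by Fubini's theorem and Theorem 3.3, applied in the variable $\lambda_j$. Intersect these events over $j$.

A local solution lies in some $B_j$ whose double is contained in its neighborhood of optimality. It is then a global solution for $h_j$, since $h_j\ge h$ everywhere and $h_j\ge1$ outside the doubled ball. As $h_j=h$ on $B_j$, the claim follows. ∎

### 3.2. Constraints enforced approximately

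We return to (1.2) and assume only that $0\le h\le1$. For $p=(\lambda,b)\in\mathbb R^2$, put
$$\varphi_p:=\varphi+\lambda h-b,\qquad g_p:=g+\lambda h-b.$$
Let $X_p^\delta$, $S_p^\delta$ and $v_\delta^\pm(p)$ be the objects of Definition 2.1 for these data. With $e(s):=(1,s)$, we have
$$\varphi_{p+\sigma e(s)}=\varphi_p+\sigma(h-s),\qquad g_{p+\sigma e(s)}=g_p+\sigma(h-s).\tag{3.4}$$
Moving in the direction $e(s)$ thus favors the points with $h<s$ and disfavors those with $h>s$.

For $t\in\mathbb R$, let $A_t$ be the set of parameters $p$ that have a *witness*: a point $(x,y)\in\Gamma$ with $h(x,y)\le t$, $g_p(x,y)\le0$, and
$$\varphi_p(x,y)\le\varphi_p(x,z)\quad\text{for all }z\in Y(x)\text{ with }g_p(x,z)\le0\text{ and }h(x,z)>t.$$
A witness remains one when $t$ increases. By (3.4), it also remains one when $p$ moves in the direction $e(t)$. Therefore
$$A_t\subseteq A_{t'}\quad(t\le t'),\qquad A_t+\sigma e(t)\subseteq A_t\quad(\sigma\ge0).\tag{3.5}$$
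Consequently, each line $\Lambda\subset\mathbb R^2$ of slope $s$ has an *entry time* $T(\Lambda)\in[-\infty,\infty]$. Its points with first coordinate greater than $T(\Lambda)$ belong to $A_s$, and those with first coordinate less than $T(\Lambda)$ do not.

**Lemma 3.6.** *Let $t\in\mathbb R$ and $\tau,\Delta>0$, and let $\delta$ be a tolerance with $\delta\le\frac\tau5(\Delta+|h-t|)$. Suppose that*
$$v_\delta^-(p)<t-3\Delta\quad\text{and}\quad v_\delta^+(p)>t+3\Delta.$$
*Then, for every $\sigma\ge\tau$,*
$$p+\sigma e(t-2\Delta)\in A_{t-\Delta}\quad\text{and}\quad p-\sigma e(t+2\Delta)\notin A_{t+\Delta}.\tag{3.6}$$

*Proof.* For $s=t\pm2\Delta$ we have $\Delta+|h-t|\le3\Delta+|h-s|$. Hence
$$\delta<\sigma|h-s|\quad\text{wherever }|h-s|\ge\Delta.\tag{3.7}$$
In each part below, $x$ is fixed and omitted from the notation.

First let $s=t-2\Delta$ and $q=p+\sigma e(s)$. The hypothesis on $v_\delta^+$ gives $t<1$, so there are $x$ and $y\in S_p^\delta(x)$ with $h(y)<s-\Delta$. By (3.4) and (3.7), $g_q(y)\le g_p(y)-\delta(y)\le0$. If $g_q(z)\le0$ and $h(z)>s+\Delta$, then $g_p(z)+\delta(z)\le g_q(z)\le0$. It follows that
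$$\varphi_q(y)\le\varphi_p(y)-\delta(y)\le\varphi_p(z)+\delta(z)\le\varphi_q(z).$$
So $(x,y)$ witnesses $q\in A_{s+\Delta}=A_{t-\Delta}$.

Next let $s=t+2\Delta$ and $q=p-\sigma e(s)$. Suppose that $(x,y)$ witnesses $q\in A_{s-\Delta}=A_{t+\Delta}$. Then $g_p(y)+\delta(y)\le g_q(y)\le0$, so $x\in X_p^\delta$. Since $v_\delta^+(p)>s+\Delta>0$, there is $z\in S_p^\delta(x)$ with $h(z)>s+\Delta$. This point satisfies $g_q(z)\le g_p(z)-\delta(z)\le0$. The witness property and (3.7) now give
$$\varphi_p(y)+\delta(y)<\varphi_q(y)\le\varphi_q(z)<\varphi_p(z)-\delta(z),$$
which contradicts $z\in S_p^\delta(x)$. ∎

We can now prove the main result. Let $\mathcal K(p)\in[0,\infty]$ be the infimum of all $K\ge0$ such that
$$v_\delta^+(p)-v_\delta^-(p)\le K\sqrt\delta\quad\text{for every constant }\delta>0.$$

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. For arbitrary sets $X$ and $Y(x)$, arbitrary functions $\varphi,g:\Gamma\to\mathbb R$ and $h:\Gamma\to[0,1]$, and every square $R=[\lambda_0,\lambda_0+\ell]\times[b_0,b_0+\ell]$ with $\ell>0$,*
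$$\frac{|\{p\in R:\mathcal K(p)>K\}|}{|R|}\le\frac{C}{\ell K^2}\quad\text{for all }K>0.\tag{3.8}$$
*In particular, $\mathcal K(p)<\infty$ for almost every $p\in\mathbb R^2$.*

*Proof.* We may assume that $\ell K^2\ge20$, since otherwise (3.8) holds with any $C\ge20$. Let $E$ be the set in (3.8). For each $p=(\lambda,b)\in E$, choose $\delta>0$ with $v_\delta^+(p)-v_\delta^-(p)>K\sqrt\delta$, and put
$$t:=\frac{v_\delta^+(p)+v_\delta^-(p)}2,\qquad\Delta:=\frac{K\sqrt\delta}6,\qquad\tau:=\frac{5\delta}\Delta=\frac{180\,\Delta}{K^2}.$$
These numbers depend on $p$, but the ratio $\tau/\Delta$ does not. Lemma 3.6 applies to them. Moreover, $[t-3\Delta,t+3\Delta]\subseteq[0,1]$ and $4\tau\Delta=20\delta\le20/K^2\le\ell$.

*Step 1: each $p\in E$ determines the entry times of many lines, up to $4\tau$.* Let $L_p$ be the set of lines of slope $s$ through $(\lambda,b-c)$, where
$$|s-t|\le\Delta,\qquad3\tau\Delta\le c\le4\tau\Delta.$$
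Such a line $\Lambda$ contains the points $p+\sigma_+e(t-2\Delta)$ and $p-\sigma_-e(t+2\Delta)$, with
$$\sigma_+=\frac c{s-t+2\Delta},\qquad\sigma_-=\frac c{t+2\Delta-s}.$$
Both denominators lie in $[\Delta,3\Delta]$, so $\sigma_\pm\in[\tau,4\tau]$. By (3.5) and (3.6), the first point belongs to $A_s$ and the second does not. Hence
$$|T(\Lambda)-\lambda|\le4\tau\quad\text{for all }\Lambda\in L_p.\tag{3.9}$$

Identify a line with the pair consisting of its slope and its height at $\lambda_0$. For the lines above, this height is $b-c-s(\lambda-\lambda_0)$. Then $L_p$ is a parallelogram, and
$$|L_p|=2\tau\Delta^2,\qquad L_p\subseteq[0,1]\times[b_0-2\ell,\,b_0+\ell].\tag{3.10}$$

*Step 2: parameters that share a line are close.* Let $p,p'\in E$ satisfy $\Delta'\le2\Delta$, where primes mark the quantities attached to $p'$. Then $\tau'\le2\tau$. Suppose that a line of slope $s$ lies in $L_p\cap L_{p'}$. It has only one entry time, so (3.9) gives $|\lambda'-\lambda|\le12\tau$. We also have
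$$b'-c'=b-c+s(\lambda'-\lambda),\qquad 3\tau\Delta\le c\le4\tau\Delta,\qquad0\le c'\le16\tau\Delta.$$
Therefore
$$|b'-b-t(\lambda'-\lambda)|\le|c'-c|+\Delta|\lambda'-\lambda|\le25\tau\Delta.$$
Thus $p'$ lies in a parallelogram $Q_p$, determined by $p$ alone, of area
$$|Q_p|=24\tau\cdot50\tau\Delta=600\,\frac\tau\Delta\,|L_p|=\frac{108000}{K^2}\,|L_p|.$$

*Step 3: covering.* Apply Lemma 2.4 to $\{L_p\}_{p\in E}$, and let $J$ be the selected set. By Step 2, the parallelograms $Q_p$, $p\in J$, cover $E$. By (3.10), the disjoint sets $L_p$, $p\in J$, have total area at most $3\ell$. Hence $|E|\le324000\,\ell/K^2$, which is (3.8). ∎

**Corollary 3.8.** *Suppose that $\mathcal K(p)<\infty$ and that $(\varphi_p,g_p)$ is solvable. Then the following hold.*

*(a) The optimistic and pessimistic values are equal. We denote them by $v(p)$.*

*(b) Let $\varphi_p^*(x)$ be the follower's optimal value, equal to $+\infty$ if the follower's problem is infeasible. Then, on all of $\Gamma$,*
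$$h+\mathcal K(p)\sqrt{\max\{0,\ g_p,\ \varphi_p-\varphi_p^*\}}\ \ge\ v(p).$$

*(c) Let $\delta>0$ be a constant, and let $(\tilde\varphi,\tilde g)$ be solvable with $|\tilde\varphi-\varphi_p|\le\delta$ and $|\tilde g-g_p|\le\delta$. Then its optimistic and pessimistic values both lie within $\mathcal K(p)\sqrt\delta$ of $v(p)$.*

*Proof.* By Lemma 2.2 with $\gamma=0$, the optimistic and pessimistic values of both pairs lie in $[v_\delta^-(p),v_\delta^+(p)]$. This interval has length at most $\mathcal K(p)\sqrt\delta$. This gives (a), on letting $\delta\downarrow0$, and also (c).

For (b), fix $(x,y)$ and let $\delta$ exceed the maximum under the root. Then $y\in S_p^\delta(x)$, so $h(x,y)\ge v_\delta^-(p)\ge v(p)-\mathcal K(p)\sqrt\delta$. Now let $\delta$ decrease to that maximum. ∎

**Remark 3.9.** Property (3.5) says that $\{(p,t):p\in A_t\}$ is monotone along the vector fields $\partial_t$ and $\partial_\lambda+t\partial_b$, which generate the Heisenberg group. The proportions of the parallelograms were suggested by the geometry of intrinsic Lipschitz graphs in that group [8]. No result from that theory is used.

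## 4. The algorithm and complexity analysis

**Assumption 4.1.** We have $X=[0,1]^n$ and $Y(x)=[0,1]^m$, where $m\ge1$ and $d:=n+m\ge2$. The functions $h,\varphi,g$ are $1$-Lipschitz for the maximum norm, and $0\le h\le1$. The parameter $p$ is uniform on $R=[0,\ell]^2$, where $0<\ell\le1$, and is known to the algorithm. One *query* returns $h,\varphi,g$ at one point.

By compactness, $(\varphi_p,g_p)$ is always solvable. The task is to approximate the exact optimal value $v_0^-(p)$.

Theorem 3.7 suggests a uniform grid of spacing $\varepsilon^2$, which costs about $\varepsilon^{-2d}$ queries. Lemma 3.6 allows a coarser grid wherever $h$ is far from the level being tested. This saves a factor $\varepsilon$, and no further saving is possible.

**Algorithm 4.2.**

**Step 0.** Choose $\varepsilon$ with $1/\varepsilon\in\mathbb N$. For each $t\in\{0,\varepsilon,2\varepsilon,\dots,1\}$, carry out Steps 1 and 2, starting with $\tau=1$.

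**Step 1.** Starting from $[0,1]^d$, query the center $\xi$ of each current cube. Split a cube of side $w$ into $2^d$ equal cubes whenever
$$11w>\tau\,(\varepsilon+|h(\xi)-t|).$$
On each final cube, let $\tilde h,\tilde\varphi,\tilde g$ be the values of $h,\varphi_p,g_p$ at its center, and let $w$ be its side. Common faces are assigned by a fixed rule.

**Step 2.** With $[\,\cdot\,]$ denoting projection onto $[0,1]$, compute
$$\underline v:=\inf_{x\in X}\ \inf_{\tilde S^w(x)}[\tilde h-w],\qquad\overline v:=\inf_{x\in\tilde X^w}\ \sup_{\tilde S^w(x)}[\tilde h+w].$$
If $\underline v<t-4\varepsilon$ and $\overline v>t+4\varepsilon$, halve $\tau$ and return to Step 1.

**Step 3.** Return the largest $\underline v$ and the smallest $\overline v$ found.

The data in Step 2 are piecewise constant, so that step is a finite computation and needs no queries. We call one pass through Steps 1 and 2 the *round* $(t,\tau)$.

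**Lemma 4.3.** *Under Assumption 4.1, the following hold for each round $(t,\tau)$.*

*(a) Its bounds satisfy $\underline v\le v_0^-(p)\le v_0^+(p)\le\overline v$.*

*(b) It uses at most $2\,(23/\tau)^d\int_{[0,1]^d}(\varepsilon+|h-t|)^{-d}$ queries.*

*(c) It is executed with probability at most $8\tau/\ell$.*

*Proof.* (a) The functions $h,\varphi_p,g_p$ are $2$-Lipschitz, so they differ from $\tilde h,\tilde\varphi,\tilde g$ by at most $w$. Lemma 2.2, used in both directions, gives
$$S_p^0(x)\subseteq\tilde S^w(x)\subseteq S_p^{2w}(x),\qquad X_p^{2w}\subseteq\tilde X^w\subseteq X_p^0.\tag{4.1}$$
The first and last inclusions prove (a).

(b) The initial cube is always split, so every final cube has a parent. The splitting rule fails for the final cube and holds for its parent. Since $h$ is $1$-Lipschitz and $\tau\le1$, we get
$$10w\le\tau\,(\varepsilon+|h-t|)\le23w\quad\text{on }[0,1]^d.\tag{4.2}$$
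The number of final cubes is $\int w^{-d}$, and the total number of cubes is at most twice this.

(c) Let $W\subseteq R$ be the set of $p$ for which both inequalities in Step 2 hold. The partition does not depend on $p$, and Step 2 makes finitely many comparisons of affine functions of $p$. So $W$ is measurable.

Let $p\in W$ and put $\delta:=2w$. By (4.2), $\delta\le\frac\tau5(\varepsilon+|h-t|)$. In particular,
$$h-\delta<t-4\varepsilon\ \Rightarrow\ h<t-\tfrac{19}6\varepsilon,\qquad h+\delta>t+4\varepsilon\ \Rightarrow\ h>t+\tfrac{19}6\varepsilon.$$
Together with (4.1) and $t+4\varepsilon<\overline v\le1$, this shows that $v_\delta^-(p)<t-3\varepsilon$ and $v_\delta^+(p)>t+3\varepsilon$.

Apply Lemma 3.6 with $\Delta=\varepsilon$ and $\sigma=\tau$. By (3.5), the point $q:=p-(0,2\tau\varepsilon)$ satisfies
$$q+\tau e(t)\in A_t,\qquad q-\tau e(t)\notin A_t.$$
So $\lambda$ is within $\tau$ of the entry time of the line of slope $t$ through $q$. Hence, on any line of slope $t$, the first coordinates of the points of $W$ lie in an interval of length $2\tau$. The lines of slope $t$ that meet $R$ have intercepts in an interval of length $2\ell$. Fubini's theorem gives $|W|/|R|\le4\tau/\ell$.

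For $\tau<1$, the round $(t,\tau)$ is executed only if $p$ lies in the set $W$ of the round $(t,2\tau)$. This proves (c), which is trivial for $\tau=1$. ∎

**Theorem 4.4.** *Let Assumption 4.1 hold, let $0<\eta<1$, and put*
$$N(\varepsilon,\eta,\ell):=(\eta\ell)^{-d}\,\varepsilon^{1-2d}.$$
*There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold.*

*(a) Algorithm 4.2 stops almost surely. Whenever it stops, it returns an interval of length at most $9\varepsilon$ that contains the optimistic and pessimistic values. With probability at least $1-\eta$, it uses at most $C_d\,N(\varepsilon,\eta,\ell)$ queries.*

*(b) Let $\varepsilon\le1/32$ and $\eta\le1/500$. Suppose that a randomized algorithm makes at most $q$ queries and, on every instance, estimates $v_0^-(p)$ within $\varepsilon$ with probability at least $1-\eta$. Then $q\ge c_d\,N(\varepsilon,\eta,\ell)$.*

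*Proof.* (a) Almost sure termination and validity of the bounds follow from Lemma 4.3. Let $[\alpha,\beta]$ be the returned interval. Every level $t$ satisfies $t\le\alpha+4\varepsilon$ or $t\ge\beta-4\varepsilon$. The levels are spaced by $\varepsilon$, so $\beta-\alpha\le9\varepsilon$.

Let $\tau_0$ be the power of two with $\eta\ell\varepsilon/64<\tau_0\le\eta\ell\varepsilon/32$. There are at most $2/\varepsilon$ levels. By Lemma 4.3(c), the probability that any of them reaches $\tau_0$ is at most $16\tau_0/(\varepsilon\ell)\le\eta/2$.

Since $d\ge2$, we have the pointwise bound
$$\sum_t(\varepsilon+|h-t|)^{-d}\le2\varepsilon^{-d}\sum_{k\ge1}k^{-d}\le4\varepsilon^{-d}.$$
By Lemma 4.3, the expected number of queries in the rounds with $\tau>\tau_0$ is therefore at most
$$\sum_{\tau>\tau_0}\frac{8\tau}\ell\cdot8\Big(\frac{23}{\tau\varepsilon}\Big)^d\le\frac{64\cdot23^d\,\tau_0^{1-d}}{\ell\,\varepsilon^d}.$$
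By Markov's inequality, the number of these queries exceeds $2/\eta$ times this bound with probability at most $\eta/2$. Substituting $\tau_0>\eta\ell\varepsilon/64$ proves (a).

(b) Put $\rho:=250\eta\ell\le\ell/2$. As a base instance, take
$$h=1-y_1,\qquad\varphi=\tfrac\rho2y_1^2,\qquad g\equiv-1.$$
The constraint $g_p\le0$ always holds. With $u:=\lambda/\rho$, the follower's objective is $\frac\rho2(y_1-u)^2$ up to a constant, which we drop. So the optimal value is $1-u$ whenever $u\le1$.

For $0\le j<\lfloor1/(30\varepsilon)\rfloor$, define
$$I_j:=[30j\varepsilon,(30j+1)\varepsilon],\qquad Z_j:=\{(x,y):(30j+4)\varepsilon\le y_1\le(30j+5)\varepsilon\}.$$
The event $u\in\bigcup_jI_j$ has probability at least $\rho/(60\ell)$.

Put $a:=16\rho\varepsilon^2$, so that $4a\le\varepsilon$. Each slab $Z_j$ contains
$$M:=\Big\lfloor\frac\varepsilon{4a}\Big\rfloor\Big\lfloor\frac1{4a}\Big\rfloor^{d-1}\ge\varepsilon\,(8a)^{-d}$$
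disjoint open cubes of side $4a$. In each slab, choose one of them uniformly at random and call its center $\xi_j$. Form a second instance by subtracting
$$\sum_j\big(a-\tfrac12\|(x,y)-\xi_j\|_\infty\big)_+$$
from $\varphi$. The terms are nonzero on disjoint cubes, so the new function is still $1$-Lipschitz.

Let $u\in I_j$. The new follower's objective at $\xi_j$ is at most $\frac{25}2\rho\varepsilon^2-a<0$. It is nonnegative outside $Z_j$, because $|y_1-u|\ge25\varepsilon$ on the other slabs. If the leader plays the $x$-component of $\xi_j$, every optimal response therefore lies in $Z_j$. The optimal value is then at most $1-u-3\varepsilon$, so no estimate is correct for both instances.

Suppose that $q\le M/2$. Fix $p$ and the random choices of the algorithm, and run it on the base instance. Each query lies in a chosen cube with probability at most $1/M$. With probability at least $1/2$, the run on the second instance is therefore identical. The two failure probabilities thus add up to at least $\rho/(120\ell)>2\eta$, a contradiction. Hence $q>M/2\ge c_d\,\varepsilon\,(\eta\ell\varepsilon^2)^{-d}$. ∎

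**Remark 4.5.** The algorithm also produces a decision. If the returned upper bound is less than $1$, take an $x$ that attains it in Step 2. By (4.1), the follower's problem at $x$ is feasible, and every exact response $y$ satisfies $h(x,y)\le v_0^-(p)+9\varepsilon$.

## 5. Examples

In the first three examples, $X$ is a single point.

**Example 5.1** (the exponent). Take the example of [20], with $h=(y-1)^2$ and $\varphi=y^2$ on $\mathbb R$. Then $S_\lambda=\{y_\lambda\}$ with $y_\lambda=\lambda/(1+\lambda)$, and $G_\lambda=(1+\lambda)(y-y_\lambda)^2$. Since $h'(y_\lambda)\ne0$, no power of $G_\lambda$ above $1/2$ is an exact penalty for any $\lambda\ge0$.

**Example 5.2** (the tail bounds). Let $Y=[0,1]$, $h=1-y$ and $\varphi=\rho y^2/2$, so that $v(0)-\inf h=1$. For $0\le\lambda<\rho$, we have $G_\lambda=\frac\rho2(y-\lambda/\rho)^2$ and $\kappa(\lambda)=\sqrt{2/\rho}$. Letting $K\uparrow\sqrt{2/\rho}$ shows that the constant $2$ in (3.2) is optimal.

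Now add $g\equiv-2$, and take $R=[0,\ell]^2$ with $\rho\le\ell\le1$. Corollary 3.8(b) gives $\mathcal K(p)\ge\sqrt{2/\rho}$ on a fraction $\rho/\ell$ of $R$. So (3.8) is optimal up to the value of $C$.

**Example 5.3** (the exceptional set). Let $E\subset[0,1)$ be any null set. Choose open sets $O_k\supseteq E$ with $|O_k|\le2^{-k}$. Integrating $1+\sum_k\mathbf 1_{O_k}$ and rescaling gives a decreasing homeomorphism $u$ of $[0,1]$ whose right derivative is $-\infty$ on $E$.

Let $Y=[0,1]$, $h=y$ and $\varphi(y)=-\int_0^yu^{-1}$. Then $\varphi$ is convex and continuously differentiable, and $S_\lambda=\{u(\lambda)\}$ for $\lambda\le1$. With $\Delta:=u(\lambda)-u(\lambda+t)$, we have $G_\lambda(u(\lambda+t))\le t\Delta$. Thus $\kappa(\lambda)^2\ge\Delta/t$, and $\kappa=\infty$ on $E$. The words "almost every" in Theorem 3.3 therefore cannot be strengthened.

**Example 5.4** (the term $\lambda h$ in the constraint). Let $X=[-1,1]$, $Y=\{0,1\}$, $h=y$, $\varphi=-2y$ and $g=x$. Suppose that the follower minimizes $\varphi+\lambda h$ subject only to $g\le b$, where $(\lambda,b)\in[0,1]^2$. Whenever this problem is feasible, its solution is $y=1$, so the optimal value is $1$.

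Replace $g$ by $x+\delta y$, with $\delta>0$ arbitrarily small. The choice $x=b$ now forces $y=0$, and the value drops to $0$. Shifting the right-hand side of the constraint is therefore not enough, for any such $(\lambda,b)$.

## 6. Concluding remarks

We have shown that the Tikhonov perturbation of simple bilevel optimization replaces qualification conditions in the penalization and approximation of general bilevel programs. After almost any such perturbation, the optimal value is stable with exponent $1/2$ and the square root penalty is exact. The exponent, the tail bounds and the oracle complexity for Lipschitz data are all sharp.

The statements concern the perturbed program. Its value need not be close to that of an unstable unperturbed program, and Example 5.3 shows that exceptional parameters cannot be avoided. Upper level constraints that involve $y$ are not covered, because they destroy the monotonicity (3.5). It remains open whether a perturbation with finitely many parameters can handle them in the same generality.
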